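\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cau}{Cauchy}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Cauchy Fluctuations of Power\\ in Random Weighted Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power in a weighted voting game is an erratic step function of the quota. We determine the size and the law of its irregularities as $n\to\infty$, for $n$ weights drawn from the uniform distribution on the simplex or from any fixed symmetric Dirichlet distribution. We split the absolute Penrose--Banzhaf index of the $k$-th largest player into an explicit analytic function of the quota, computable in polynomial time, and a remainder. Under simple majority, the remainder multiplied by $(\pi/2)^n$ converges to the standard Cauchy distribution, whatever the rank $k$. For this index and for the Coleman efficiency index we obtain explicit Cauchy limits also at the quotas $\frac12+c/\sqrt n$, $c>0$, and at every fixed quota in $(\frac12,1)$. The normalized Penrose--Banzhaf index is treated at the quotas $\frac12+c/\sqrt n$, $c\ge0$. Finally, for $\varrho<\pi/e$, no spline with $\varrho^n$ coefficients approximates the absolute index or the Coleman index asymptotically better than our formula, in mean square over a window of quotas near $\frac12$.
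\end{abstract}
\end{frontmatter}

\section{Introduction}

A \emph{weighted voting game} with $n$ players is specified by a vector of weights in the probability simplex $\Delta_n$ and by a quota $q\in[\frac12,1]$. A coalition wins when its total weight is at least $q$. The game is \emph{random} when the weights are drawn from a probability measure on $\Delta_n$.

\citet{BKSSZ} studied such games under the uniform measure. They observed that in a single game a player's power jumps up and down with the quota, following arithmetic accidents of the weights, and they proved that its average over the simplex is a spline. Among the tasks they left open were a usable approximation for large $n$ and the passage to other Dirichlet measures.

An actual voting body has one weight vector, so the irregularities which averaging removes still affect it. This raises two questions. First, how large are they in a typical game? Second, how accurate can a manageable formula for voting power be? If the $2^n$ coalition weights behaved like independent random variables, one would expect a smooth curve plus Gaussian noise of order about $2^{-n/2}\approx0.707^n$.

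We show that this expectation is wrong about both the order and the law. Let the weights be uniform on $\Delta_n$, or have a fixed symmetric Dirichlet distribution, and let $W_1^\downarrow>\dots>W_n^\downarrow$ be their decreasing rearrangement. Under simple majority, the absolute Penrose--Banzhaf index $\psi_k^\downarrow$ of the $k$-th largest player satisfies
\begin{equation}\label{eq:intro}
\Big(\frac\pi2\Big)^n\bigg(\psi_k^\downarrow-\frac2\pi\int_0^{n^2}\frac{\sin (tW_k^\downarrow)}{t}\prod_{j\ne k}\cos (tW_j^\downarrow)\,dt\bigg)\Longrightarrow\Cau(1)
\end{equation}
as $n\to\infty$. Thus the irregular part has order $(2/\pi)^n\approx0.637^n$, with no polynomial correction. Its limit law is the same for the largest player as for the smallest.

We prove Cauchy laws also for quotas at distance of order $n^{-1/2}$ from $\frac12$ and for all fixed quotas in $(\frac12,1)$, both for the absolute index (Sec.~\ref{sec:power}) and for the Coleman index (Sec.~\ref{sec:coleman}). At and near simple majority we also treat the normalized index. In Sec.~\ref{sec:splines} we show that the remainder is not an artifact of our formula. On a window of quotas near $\frac12$, it cannot be reduced asymptotically in mean square by any spline with $1.15^n$ coefficients, even one fitted to the particular game.

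The mechanism is the following. The characteristic function of the weight of a random coalition has modulus $\prod_j|\cos(tW_j/2)|$. It has rare, narrow peaks at frequencies at which the weights are unusually close to being commensurable. The remainder comes from peaks at frequencies $(\pi/e)^{n+o(n)}$. The expected number of peaks contributing more than $y(2/\pi)^n$ is asymptotically proportional to $1/y$, where $2/\pi$ enters as the mean of $|\cos|$. Distant peaks depend on different digits of the weights, so they are nearly independent.

\subsection{Related work}

The indices considered here go back to \citet{Pen}, \citet{Ban} and \citet{Col}. Computing the Penrose--Banzhaf index is \#P-complete \citep{PK}, and can be done in time $n^{O(1)}2^{n/2}$ \citep{KW}. Sampling \citep{Bac} and approximation schemes for counting knapsack solutions \citep{Gop} give inverse-polynomial accuracy in polynomial time.

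Analytical work on large games relies mostly on the normal approximation \citep{Owe,Lee}. It underlies the known cases of the Penrose limit theorem (\citealp{LM}; see also \citealp{Kur}) and the quota $\frac12(1+\|\mathbf w\|_2)$ of \citet{SZ}, examined with the Berry--Esseen bound by \citet{Gri}. In our model that quota exceeds $\frac12$ by an amount of order $n^{-1/2}$. The Shapley--Shubik index with random weights was studied by \citet{JT} and \citet{FOS}. \citet{BKSSZ} obtain the expected Coleman index by averaging the product of cosines over the simplex. We work with that product before it is averaged.

In probability theory, \citet{KS} proved that random coefficients improve the Berry--Esseen rate for weighted sums to $1/n$, and \citet{Bob} obtained the rate $n^{-3/2}$ after an Edgeworth correction. Exponential smallness of the characteristic function away from the origin is a standard step in such arguments, as it is in random number partitioning \citep{BCP}. At the scale of individual gaps, subset sums of random numbers do behave like independent points, as conjectured by \citet{BFM} and proved by \citet{BCMN}. We know of no earlier determination of the order or the law of the error which remains after all smooth corrections.

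Our strategy is to discard most frequencies by a second moment estimate and to extract a Cauchy law from the resonant ones. It comes from the work of \citet{Kes} and \citet{DF} on the discrepancy of rotations of a torus. There the dimension is fixed, and resonances are controlled by continued fractions or by dynamics on the space of lattices. Here the dimension grows, and we use conditioning on digits and a change of measure.

\section{Voting Power of the $k$-th Largest Player}\label{sec:power}

\subsection{Definitions}

\begin{notation}\label{not:main}
We fix $\alpha>0$. Let $X,X_1,X_2,\dots$ be independent $\operatorname{Gamma}(\alpha,1)$ variables, $S:=\sum_{j\le n}X_j$ and $W_j:=X_j/S$. Then $\mathbf W\sim\Dir(\alpha)$, the symmetric Dirichlet distribution on $\Delta_n$, which is uniform for $\alpha=1$. We put $\kappa:=2q-1$. The rank $k=k(n)\in\{1,\dots,n\}$ is arbitrary. The cut-off $T=T(n)$ is any sequence with
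\[
T/n\to\infty,\qquad T=n^{O(1)}.
\]
Limits are taken as $n\to\infty$, and $\Longrightarrow$ denotes convergence in distribution. The law $\Cau(\gamma)$ has characteristic function $e^{-\gamma|\lambda|}$. We write w.h.p.\ for ``with probability tending to one''.
\end{notation}

Let $\xi_1,\dots,\xi_n$ be independent uniform signs representing the votes. A proposal passes if and only if $Y:=\sum_j\xi_jX_j-\kappa S\ge0$.

\begin{definition}
The Coleman efficiency index and the absolute and normalized Penrose--Banzhaf indices are
\[
C:=\PP_\xi(Y\ge0),\qquad\psi_j:=2\,\E_\xi\big[\xi_j\one\{Y\ge0\}\big],\qquad\beta_j:=\psi_j/\Psi,
\]
where $\Psi:=\sum_j\psi_j$. The indices of the player with the $k$-th largest weight are denoted by $\psi_k^\downarrow$ and $\beta_k^\downarrow$.
\end{definition}

Here $\psi_j$ is the probability that the vote of player $j$ is decisive. For $y\neq0$ we have
\begin{equation}\label{eq:dirichlet}
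\one\{y\ge0\}=\frac12+\frac1\pi\int_0^\infty\frac{\sin ty}{t}\,dt .
\end{equation}
Averaging over the votes gives the classical inversion formula \citep{GP}, which we truncate.

\begin{definition}
The \emph{smooth parts} of the indices are
\begin{align*}
C^T&:=\frac12-\frac1\pi\int_0^T\frac{\sin\kappa t}{t}\prod_{j}\cos(tW_j)\,dt,\\
\psi_j^T&:=\frac2\pi\int_0^T\cos(\kappa t)\,\frac{\sin(tW_j)}{t}\prod_{l\ne j}\cos(tW_l)\,dt,
\end{align*}
together with $\Psi^T:=\sum_j\psi_j^T$ and $\beta_j^T:=\psi_j^T/\Psi^T$. For the $k$-th largest player we write $\psi_k^{\downarrow T}$ and $\beta_k^{\downarrow T}$.
\end{definition}

\begin{remark}\label{rem:poly}
The integrands are signed averages of functions $\sin(ty)/t$ with $|y|\le2$, so their $r$-th derivatives are $O(2^r)$. Taylor polynomials of degree $O(n)$ on unit intervals therefore give $C^T$ and $\psi_j^T$ within $2^{-n}$ in polynomially many arithmetic operations. Expanding $\sin\kappa t$ and $\cos\kappa t$ in powers of $\kappa$ shows also that, on $[\frac12,1]$, these functions are within $2^{-n}$ of polynomials in $q$ of degree $O(T)$.
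\end{remark}

Define the entire functions
\[
P_C(z):=e^{-z\kappa S}\prod_j\cosh(zX_j),\qquad P_{\psi_j}(z):=2P_C(z)\tanh(zX_j),
\]
and $P_\Psi:=\sum_jP_{\psi_j}$. For a given $q<1$, almost surely no coalition has weight exactly $q$. Hence, for $F\in\{C,\psi_1,\dots,\psi_n,\Psi\}$,
\begin{equation}\label{eq:rem}
F-F^T=\frac1\pi\im\int_{T/S}^\infty P_F(it)\,\frac{dt}t .
\end{equation}

\subsection{Quotas at and near simple majority}

We begin with the quotas at which a proposal passes with probability bounded away from zero. The proof of the next theorem is in the Appendix.

\begin{theorem}\label{thm:central}
Let $\mathbf W\sim\Dir(\alpha)$, and let $k$ and $T$ be as in Notation~\ref{not:main}. Suppose that either $q=\frac12$, or $(2q-1)\sqrt n\to s\in(0,\infty)$. Then
\[
(\pi/2)^n\big(\psi_k^\downarrow-\psi_k^{\downarrow T}\big)\Longrightarrow\Cau(\gamma),
\]
where $\gamma=1$ in the first case and $\gamma=2/\pi$ in the second. In both cases $(\pi/2)^n(\Psi-\Psi^T)=O_\PP(n^{2/3})$.
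\end{theorem}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:central}, put $r:=\sqrt{\alpha/(\alpha+1)}$, and $s:=0$ if $q=\frac12$. Then
\[
\sqrt n\,\Big(\frac\pi2\Big)^n\big(\beta_k^\downarrow-\beta_k^{\downarrow T}\big)\Longrightarrow\Cau\Big(\frac\gamma r\sqrt{\frac\pi2}\,e^{r^2s^2/2}\Big).
\]
For the uniform measure and simple majority the scale is $\sqrt\pi$.
\end{corollary}

\begin{proof}
We have the identity
\[
\beta_k^\downarrow-\beta_k^{\downarrow T}=\frac{(\psi_k^\downarrow-\psi_k^{\downarrow T})-\beta_k^\downarrow(\Psi-\Psi^T)}{\Psi^T}.
\]
For almost every sequence $(X_j)$, the pair $\big(\sum\xi_j/\sqrt n,\ \sum\xi_jX_j/\|\mathbf X\|_2\big)$ converges in law to standard Gaussians with correlation $r$, and $\kappa S/\|\mathbf X\|_2\to rs$. Second moments are bounded, so
\[
\Psi/\sqrt n\to r\sqrt{2/\pi}\,e^{-r^2s^2/2}.
\]
The Berry--Esseen theorem gives $\psi_j=O((1+X_j)/\sqrt n)$ uniformly in $j$, whence $\beta_k^\downarrow=O_\PP(\ln n/n)$. By Theorem~\ref{thm:central}, the second term of the numerator is $o_\PP((2/\pi)^n)$ and $\Psi^T/\Psi\to1$ in probability.
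\end{proof}

\subsection{Fixed qualified majorities}

For a fixed quota above $\frac12$, the role of the constant $2/\pi$ is taken by the function
\[
A(u):=\frac1{2\pi}\int_0^{2\pi}|\cosh(u+i\varphi)|\,d\varphi=\frac1{2\pi}\int_0^{2\pi}\sqrt{\sinh^2u+\cos^2\varphi}\;d\varphi .
\]
Put $a:=\ln A$ and, on $(0,\infty)$, $b:=A''/A-1$.

\begin{proposition}\label{prop:A}
For $u\ge0$ we have $\frac2\pi\cosh u\le A(u)<\cosh u$ and $A(u)>e^u/2$. The function $a'$ increases continuously and strictly from $0$ to $1$ on $[0,\infty)$. If $u>0$, $\vartheta$ has density $|\cosh(u+i\vartheta)|/(2\pi A(u))$ on an interval of length $2\pi$, and $\tau:=\tanh(u+i\vartheta)$, then $|\tau|\le1+1/u$ and
\[
\E\tau=a'(u),\qquad\E(1-\tau^2)=b(u)>0,\qquad\Var(\re\tau)=a''(u)-b(u).
\]
\end{proposition}

\begin{proof}
The function $|\cosh(u+i\varphi)|$ of $\varphi$ is not constant, lies between $|\cos\varphi|\cosh u$ and $\cosh u$, and has geometric mean $e^u/2$ by Jensen's formula. This gives the bounds on $A$. Also $|\tau|\le\coth u\le1+1/u$.

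The function $\Lambda:=\ln|\cosh(u+i\vartheta)|$ is harmonic for $u>0$, with $\Lambda_u=\re\tau$, $\Lambda_\vartheta=-\im\tau$ and $\Lambda_{uu}=\re(1-\tau^2)$. Differentiating under the integral,
\[
a'=\E\Lambda_u,\qquad a''=\E\Lambda_{uu}+\Var\Lambda_u,\qquad A''/A=\E(\Lambda_{uu}+\Lambda_u^2)=1+\E\Lambda_\vartheta^2 .
\]
Integration by parts gives $\E\Lambda_{uu}=-\E\Lambda_{\vartheta\vartheta}=\E\Lambda_\vartheta^2=b>0$. The imaginary parts of $\E\tau$ and $\E\tau^2$ vanish by symmetry. In particular $a''>0$. The limits of $a'$ at $0$ and $\infty$ follow by dominated convergence.
\end{proof}

For $q\in(\frac12,1)$, let $\theta_q>0$ be the unique solution of $\E[Xa'(\theta_qX)]=\kappa\alpha$. Define
\begin{equation}\label{eq:gammaq}
\bar a:=\E[X^2a''(\theta_qX)],\qquad\bar b:=\E[X^2b(\theta_qX)],\qquad\gamma_q:=\frac1\pi\sqrt{\bar b/\bar a},
\end{equation}
and
\[
\eta_q(\mathbf W):=\min_{v\ge0}\ e^{-\kappa v}\prod_jA(vW_j).
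\]
The expectations in \eqref{eq:gammaq} are finite by the bound on $|\tau|$. The next theorem is also proved in the Appendix.

\begin{theorem}\label{thm:fixed}
Let $\mathbf W\sim\Dir(\alpha)$, and let $k$ and $T$ be as in Notation~\ref{not:main}. For every fixed $q\in(\frac12,1)$,
\[
\frac{\psi_k^\downarrow-\psi_k^{\downarrow T}}{\eta_q(\mathbf W)}\Longrightarrow\Cau(2\gamma_q).
\]
\end{theorem}

\section{The power of a collectivity to act}\label{sec:coleman}

Under simple majority, $C=C^T=\frac12$ almost surely. In the other two cases the Coleman index fluctuates with half the scale of the absolute Penrose--Banzhaf index. The Appendix treats the two indices together.

\begin{theorem}\label{thm:coleman}
Let $\mathbf W\sim\Dir(\alpha)$, and let $T$ be as in Notation~\ref{not:main}. If $(2q-1)\sqrt n\to s\in(0,\infty)$, then
\[
(\pi/2)^n(C-C^T)\Longrightarrow\Cau(1/\pi).
\]
If $q\in(\frac12,1)$ is fixed, then $(C-C^T)/\eta_q(\mathbf W)\Longrightarrow\Cau(\gamma_q)$.
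\end{theorem}

\begin{remark}
For fixed $q\in(\frac12,1)$ the index $C$ is itself exponentially small. By the G\"artner--Ellis theorem and the law of large numbers, almost surely
\begin{align*}
n^{-1}\ln C&\to\min_{\theta\ge0}\E[\ln\cosh(\theta X)-\kappa\theta X],\\
n^{-1}\ln\eta_q(\mathbf W)&\to\min_{\theta\ge0}\E[a(\theta X)-\kappa\theta X].
\end{align*}
Since $A<\cosh$, the relative error of $C^T$ is exponentially small as well.
\end{remark}

\section{Splines}\label{sec:splines}

\citet{BKSSZ} proved that averaged indices are splines in $q$. We ask how close the indices of a single random game come to being splines. In this section $\eta:=(2/\pi)^n$. The proofs use the conditioning and the notation of parts A.1--A.4 of the Appendix, with $\theta=0$.

A first moment estimate controls all quotas at once.

\begin{proposition}\label{prop:uniform}
Let $\mathbf W\sim\Dir(\alpha)$, and let $T$ be as in Notation~\ref{not:main}. Then w.h.p.\ $|F(q)-F^T(q)|\le n^3(2/\pi)^n$ for all $q\in[\frac12,1]$ and all $F\in\{C,\psi_1,\dots,\psi_n\}$.
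\end{proposition}

\begin{proof}
The probability that two of the $2^n$ sums $\sum\xi_jX_j$ are within $2\cdot5^{-n}$ of each other is $O(4^n5^{-n}D)=o(1)$. Outside this event, for every $q$, at most one vector of votes has $|Y|<5^{-n}$. Cutting \eqref{eq:dirichlet} at $t=25^n$ causes an error $O(\min(1,25^{-n}/|y|))$, also for $y=0$. So, uniformly in $q$,
\begin{equation}\label{eq:cut}
F-F^T=\frac1\pi\im\int_{T/S}^{25^n}P_F(it)\,\frac{dt}t+O(2^{-n}).
\end{equation}
The modulus $|P_F(it)|$ does not depend on $q$. Lemma~\ref{lem:low} covers $t\le m_0$. For $t\ge m_0$, the density of $tX_j$ modulo $2\pi$ is uniform up to a factor $1+O(D/t)$, so $\E|P_F(it)|=O(\eta)$. Markov's inequality gives, w.h.p.,
\begin{equation}\label{eq:L1}
\sum_F\int_{T/S}^{25^n}|P_F(it)|\,\frac{dt}t\le n^{5/2}\eta,
\end{equation}
and the assertion follows.
\end{proof}

By Remark~\ref{rem:poly}, a polynomial of degree $O(T)$ attains this accuracy up to an extra $2^{-n}$. We now allow exponentially many parameters. By a \emph{spline with $N$ coefficients} we mean a piecewise polynomial function, not necessarily continuous, whose pieces have degrees $d_1,d_2,\dots$ with $\sum(d_j+1)\le N$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure on
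\[
J_n:=\big[\tfrac12+n^{-1/2},\ \tfrac12+2n^{-1/2}\big].
\]

\begin{theorem}\label{thm:spline}
Let $\mathbf W\sim\Dir(\alpha)$, let $k$ and $T$ be as in Notation~\ref{not:main}, and let $F$ be $C$ or $\psi_k^\downarrow$. Fix $1<\varrho<\pi/e$. Let $\mathcal E_n$ be the infimum of $\|F-\sigma\|$ over all splines $\sigma$ with $\varrho^n$ coefficients, where the knots and the coefficients may depend on $\mathbf W$. Then
\[
\frac{\mathcal E_n}{\|F-F^T\|}\to1\quad\text{in probability},\qquad\frac{(2/\pi)^n}{\mathcal E_n}=O_\PP(1).
\]
\end{theorem}

\begin{proof}
Put $R:=F-F^T$. Theorems~\ref{thm:central} and~\ref{thm:coleman}, applied along subsequences, give $\PP(|R(q)|<\varepsilon\eta)\le O(\varepsilon)+o(1)$ uniformly in $q\in J_n$. By Markov's inequality, a bound of the same form holds for the probability that $|R|<\varepsilon\eta$ on half of $J_n$. Thus $\eta/\|R\|=O_\PP(1)$. Remark~\ref{rem:poly} supplies a polynomial $\sigma_0$ of degree $O(T)$ within $2^{-n}$ of $F^T$, so $\mathcal E_n\le\|R\|+2^{-n}$.

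For the reverse inequality, take an admissible $\sigma$, and let $\sigma_1$ be $\sigma-\sigma_0$ clipped to $[-n^3\eta,n^3\eta]$. On the event of Proposition~\ref{prop:uniform},
\[
\|F-\sigma\|\ge\|R-\sigma_1\|-2^{-n},\qquad\|R-\sigma_1\|^2\ge\|R\|^2-2\langle R,\sigma_1\rangle .
\]
It remains to show that $\sup_\sigma|\langle R,\sigma_1\rangle|=o_\PP(\eta^2)$. The function $\sigma_1$ has at most $n^{O(1)}\varrho^n$ monotone pieces, so its total variation is at most $n^{O(1)}\varrho^n\eta$. The quota enters $P_F(it)$ only through $e^{-it\kappa S}$. By \eqref{eq:cut} and integration by parts in $q$,
\[
|\langle R,\sigma_1\rangle|\le n^{O(1)}\eta\bigg(2^{-n}+\int_{T/S}^{25^n}|P_F(it)|\min\Big(1,\frac{\varrho^n}t\Big)\frac{dt}t\bigg).
\]
Choose $\varrho<\varrho_1<\varrho_2<\pi/e$. The ranges $t\le m_0$ and $t\ge\varrho_1^n$ contribute at most $e^{-cn}\eta$ to the integral, by Lemma~\ref{lem:low} and \eqref{eq:L1}.

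In the remaining range $|P_F(it)|\le\pi\eta\,g(t\mathbf X)$. By \eqref{eq:sup} and \eqref{eq:huge}, w.h.p.\ $g(t\mathbf X)\le\varrho_2^n$ throughout that range. The function $f:=\frac\pi2|\cos|$ has mean $1$, and $f\ln f$ has mean $\ln(\pi/e)$. Hence $f^{1-\varepsilon}$ has mean $1-\varepsilon\ln(\pi/e)+O(\varepsilon^2)$. For a small fixed $\varepsilon>0$ it follows that
\[
\E\big[g(t\mathbf X);\ g(t\mathbf X)\le\varrho_2^n\big]\le\varrho_2^{\varepsilon n}\,\E\,g(t\mathbf X)^{1-\varepsilon}\le e^{-cn}.
\]
Integration against $dt/t$ and Markov's inequality complete the proof.
\end{proof}

\section{Concluding remarks}

At the quotas considered here, the absolute Penrose--Banzhaf and Coleman indices of a large Dirichlet game are easily computed analytic functions of the quota plus Cauchy noise of known scale. Under simple majority a player has $2^{n-o(n)}$ swings, and formula \eqref{eq:intro} counts them with an error of order $(4/\pi)^n$. This is a precision of about $\log_2(\pi/2)\approx65\%$ of the binary digits.

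All the limit theorems are asymptotic, and our proof gives no useful rate of convergence. We have not treated the normalized index at a fixed $q>\frac12$, quotas tending to $\frac12$ at rates other than $n^{-1/2}$, quotas tending to $1$, or the Shapley--Shubik index. It also remains to describe the number of coalitions in exponentially short windows of quotas, which should connect our Cauchy law with the Poisson law of \citet{BCMN}.

\section*{Appendix. Proof of Theorems \ref{thm:central}, \ref{thm:fixed} and \ref{thm:coleman}}

We treat three regimes together:
\[
\text{(I) }\kappa=0;\qquad\text{(II) }\kappa\sqrt n\to s\in(0,\infty);\qquad\text{(III) }\kappa\in(0,1)\text{ fixed}.
\]
Put
\[
L:=\lceil(\ln n)^2\rceil,\qquad D:=2^L,\qquad m_0:=D^6 .
\]
Then $D$ grows faster than every power of $n$, while $D^{O(1)}=e^{o(\sqrt n)}$. We write $y\lesssim y'$ for $y\le n^{O(1)}y'$. The letter $c$ denotes positive constants which may change from line to line.

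Besides the usual limit theorems, we use two classical inequalities.

The \emph{Erd\H os--Tur\'an--Koksma inequality} \citep{DT} states that, for a probability measure $\nu$ on the two-dimensional torus and any $K\ge1$, the measure of every box differs from its normalized area by at most a constant times
\[
\frac1K+\sum_{0<\max(|r|,|r'|)\le K}\frac{|\hat\nu(r,r')|}{\max(1,|r|)\max(1,|r'|)} .
\]

The \emph{Kolmogorov--Rogozin inequality} \citep{Pet} is used in the following form. Suppose that at least $cn$ terms of a sum of independent variables each lie in any given interval of length $c$ with probability at most $1-c$. Then the sum lies in any given interval $J$, $|J|\ge1$, with probability $O(|J|/\sqrt n)$.

\subsection*{A.1. Conditioning on the leading digits}

Let $x_j:=\lfloor DX_j\rfloor/D$.

\begin{lemma}\label{lem:good}
Almost surely the empirical distribution of $x_1,\dots,x_n$ converges to the law of $X$, weakly and with all moments. Moreover, almost surely for all large $n$, the $x_j$ are distinct, lie in $[n^{-3/\alpha},L]$, and satisfy
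\begin{equation}\label{eq:nonlattice}
\sum_{j:\,x_j<1}D\int_{x_j}^{x_j+1/D}\sin^2(hy)\,dy\ \ge\ cn\min(h^2,1)\qquad\text{for all }h\in\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
Everything except \eqref{eq:nonlattice} follows from the law of large numbers and the Borel--Cantelli lemma. For $|h|\le1$, use the indices with $x_j\in[\frac12,1)$. For $|h|\ge D$, every term is at least $c$.

For $1\le|h|\le D$, the left side is a sum of $n$ bounded i.i.d.\ variables with mean $\E[\sin^2(hX);X<1]+o(1)$, uniformly in $h$. This mean is bounded away from zero, by continuity and the Riemann--Lebesgue lemma. The sum is $n$-Lipschitz in $h$, so Hoeffding's inequality on a net of $O(D)$ points finishes the proof.
\end{proof}

We fix such a sequence of vectors $\mathbf x$ and condition on it, except in Lemma~\ref{lem:low}. It suffices to prove the limit laws conditionally. The Gamma density has logarithmic derivative at most $n^{O(1)}$ in absolute value on each $[x_j,x_j+1/D)$. At a cost $o(1)$ in total variation, we may therefore assume that \emph{the $X_j$ are independent and uniform on these intervals}. The vector $\mathbf x$ determines the $k$-th largest player, whom we relabel as player~$1$.

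In regimes (I) and (II) put $\theta:=0$. In regime (III) let $\theta$ solve
\begin{equation}\label{eq:saddle}
\sum_jx_ja'(\theta x_j)=\kappa\sum_jx_j,
\end{equation}
so that $\theta\to\theta_q$ by Proposition~\ref{prop:A}. Put
\[
u_j:=\theta x_j,\qquad\eta:=e^{-\kappa\sum u_j}\prod_jA(u_j).
\]
In (I) and (II), $\eta=(2/\pi)^n$. In (III), $\ln\eta$ is the minimum over $v\ge0$ of $\sum_j(a(vx_j)-\kappa vx_j)$, and $\ln\eta_q(\mathbf W)$ is the same minimum with $X_j$ in place of $x_j$. Both minimizers are bounded and $|a'|\le1$, so $\eta/\eta_q(\mathbf W)=1+O(n/D)$.

\subsection*{A.2. Low frequencies}

\begin{lemma}\label{lem:low}
Unconditionally, w.h.p.\ $|P_F(z)|\le e^{-cn}\eta$ for all $F\in\{C,\psi_1,\dots,\psi_n,\Psi\}$ and all $z$ with $0\le\re z\le\theta$ and $T/S\le\im z\le m_0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and a constant $\bar\theta>\lim\theta$. Let $\Lambda(r,\varphi):=\ln(|1+re^{-2i\varphi}|+\varepsilon')$. For $\varepsilon'=0$, its mean over $\varphi$ vanishes for every $r\in[0,1]$. By Dini's theorem we can fix $\varepsilon'>0$ so that this mean is always at most $\varepsilon/3$. By the Riemann--Lebesgue lemma and equicontinuity in $v$, there is a $t_0$ with
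\[
\E\Lambda(e^{-2vX},tX)\le\varepsilon/2\qquad(0\le v\le\bar\theta,\ t\ge t_0).
\]
The sum $\sum_j\Lambda(e^{-2vX_j},tX_j)$ has bounded terms and is $O(S)$-Lipschitz in $(v,t)$. Hoeffding's inequality on a net of $n^{O(1)}m_0$ points shows that w.h.p.\ it is at most $\varepsilon n$ on $[0,\bar\theta]\times[t_0,m_0]$. Also $T/S\ge t_0$ w.h.p.

Since $2\cosh w=e^w(1+e^{-2w})$, and $|\sinh w|\le|e^w|$ for $\re w\ge0$, we get
\[
|P_F(z)|=O(n)\,2^{-n}e^{(1-\kappa)\theta S+\varepsilon n}.
\]
On the other hand, $A(u)>e^u/2$ gives $\eta\ge2^{-n}e^{(1-\kappa)\theta S+cn}$ with $c$ independent of $\varepsilon$. Take $\varepsilon$ small.
\end{proof}

The function $P_F$ is bounded in the strip $0\le\re z\le\theta$. We may thus move the contour in \eqref{eq:rem} to the line $\re z=\theta$, adding a horizontal segment at height $T/S$. By Lemma~\ref{lem:low},
\begin{equation}\label{eq:high}
\frac{F-F^T}\eta=\frac1\pi\im\int_{m_0}^\infty\frac{P_F(\theta+it)}{\eta}\,\frac{dt}{t-i\theta}+o_\PP(1).
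\end{equation}

\subsection*{A.3. Phases}

From now on $F$ is $C$, $\psi_1$ or $\Psi$, the last only when $\theta=0$. Put
\[
f_j(\varphi):=\frac{\cosh(u_j+i\varphi)}{A(u_j)},\qquad\tilde f_j(\varphi):=\frac{\sinh(u_j+i\varphi)}{A(u_j)} .
\]
Both $|f_j|$ and $|\tilde f_j|$ have mean $1$ and are at most $\pi/2$. For $\boldsymbol\varphi\in\mathbb R^n$ define
\[
p(\boldsymbol\varphi):=e^{-i\kappa\sum\varphi_j}\,\mu(\varphi_1)\prod_{j\ge2}f_j(\varphi_j),
\]
with $\mu:=f_1$ for $F=C$ and $\mu:=2\tilde f_1$ for $F=\psi_1$. For $F=\Psi$ put instead $p:=2e^{-i\kappa\sum\varphi_j}\sum_j\tilde f_j(\varphi_j)\prod_{l\ne j}f_l(\varphi_l)$. We control these functions by the envelopes
\[
g(\boldsymbol\varphi):=\prod_{j\ge2}\big(|f_j(\varphi_j)|+n^{-2}\big),\qquad H(\boldsymbol\varphi):=\int_0^1g(\boldsymbol\varphi+h\mathbf x)\,dh .
\]
Neither envelope depends on $\varphi_1$, and both are at most $2^n$. Inside expectations, $\boldsymbol\varphi$ is uniform on $[0,2\pi)^n$ and $H$ means $H(\boldsymbol\varphi)$. Then $\E H=1+O(1/n)$. The partial derivatives of $\ln g$ are $O(n^2)$, so
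\begin{equation}\label{eq:sup}
\max_{0\le h\le1}g(\boldsymbol\varphi+h\mathbf x)\lesssim H(\boldsymbol\varphi),
\end{equation}
and changing all arguments by $O(1/D)$ changes $g$ by a factor $1+o(1)$.

We cut the frequency axis into \emph{cells} $[m,m+1)$, with integers $m\ge m_0$. Let $X_j^{[m]}$ be $X_j$ rounded down to a multiple of $2^{-\lceil\log_2m\rceil}D^{-5}$. Take auxiliary independent variables $\omega_{m,j}$, uniform on $[0,1/D]$, and write
\[
mX_j^{[m]}+\omega_{m,j}=2\pi N_{m,j}+\varphi_{m,j},\qquad N_{m,j}\in\mathbb Z,\quad\varphi_{m,j}\in[0,2\pi).
\]
The left side equals $mX_j+O(1/D)$. Put $\Theta_m:=2\pi\kappa\sum_jN_{m,j}$ modulo $2\pi$, and $H_m:=H(\boldsymbol\varphi_m)$. Each $f_j$ or $\tilde f_j$, as well as its derivative, is $O(n^2)$ times $|f_j|+n^{-2}$. Hence $|p|\lesssim g$, and by the mean value theorem
\begin{equation}\label{eq:approx}
\Big|\frac{P_F(\theta+i(m+h))}\eta-e^{-i\Theta_m}p(\boldsymbol\varphi_m+h\mathbf x)\Big|\lesssim\frac{H_m}D\qquad(0\le h\le1).
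\end{equation}

Let $\mathcal F_l$ be generated by all $X_j^{[m]}$ and $\omega_{m,j}$ with $m\le l$. Call two distinct cells $m,l$ \emph{resonant} if $|rm+r'l|<D^6$ for some integers $r,r'$ with $0<\max(|r|,|r'|)\le D^4$. Since $m,l\ge D^6$, both integers must be nonzero. So each cell is resonant with at most $D^{O(1)}$ others.

\begin{lemma}\label{lem:equi}
\textup{(i)} Let $\mathcal F$ be trivial, or let $\mathcal F=\mathcal F_l$ with $m\ge D^{11}l$. If $|\Phi(\boldsymbol\varphi,\Theta)|\le\Phi^*(\boldsymbol\varphi)$, then
\[
\E[\Phi(\boldsymbol\varphi_m,\Theta_m)\mid\mathcal F]=\E\Phi(\boldsymbol\varphi,\Theta)+O(n/D)\,\E\Phi^*(\boldsymbol\varphi).
\]
On the right, $\Theta=2\pi\kappa\sum N_j$, where the $N_j$ are independent of each other and of $\boldsymbol\varphi$. Each $N_j$ is uniform on a run of at least $D$ consecutive integers, determined by $m$ and $\mathcal F$.

\textup{(ii)} If $m\ne l$ are not resonant, the density of $(\boldsymbol\varphi_m,\boldsymbol\varphi_l)$ is at most twice the uniform density.

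\textup{(iii)} For $t,t'\ge m_0$ and $|h|\le1$,
\[
\E\sqrt{g(t\mathbf X)g(t'\mathbf X)}=O\big(e^{-cn\min(|t-t'|^2,1)}\big),\qquad\E\sqrt{g(\boldsymbol\varphi)g(\boldsymbol\varphi+h\mathbf x)}=O\big(e^{-cnh^2}\big).
\]
\end{lemma}

\begin{proof}
(i) Given $\mathcal F$, the coordinates are independent, and $mX_j^{[m]}$ is uniform on a grid of mesh at most $D^{-5}$ filling an interval of length $\ell\ge D^5$. After adding $\omega_{m,j}$, the density is $(1+O(D^{-4}))/\ell$ on that interval and zero outside it, except within $1/D$ of the ends, where it is $O(1/\ell)$. Compare this with the uniform density on the union of the full periods $[2\pi N,2\pi N+2\pi)$ contained in the interval. For every $\varphi$, the absolute differences at the points $2\pi N+\varphi$ sum over $N$ to $O(1/D)$. Replacing the coordinates one at a time proves (i).

(ii) For $0<\max(|r|,|r'|)\le D^4$ we have $|\E e^{i(rm+r'l)X_j}|\le2D^{-5}$. By the Erd\H os--Tur\'an--Koksma inequality, the law of $(mX_j,lX_j)$ modulo $2\pi$ has discrepancy $O(D^{-4})$. The density of $(\varphi_{m,j},\varphi_{l,j})$ is at most $D^2$ times the probability that $(mX_j,lX_j)$ falls in a box of side $D^{-1}+D^{-5}$. It is therefore at most $(2\pi)^{-2}(1+O(D^{-2}))$. Multiply over $j$.

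(iii) Let $g_j:=|f_j|+n^{-2}$. For $x_j<1$ we have $A(u_j)=O(1)$, and
\[
|f_j(\varphi)|^2-|f_j(\varphi')|^2=(\cos^2\varphi-\cos^2\varphi')/A(u_j)^2 .
\]
Since $g_j\le2$ and $2\sqrt{yy'}=y+y'-(\sqrt y-\sqrt{y'})^2$, it follows that
\[
\sqrt{g_j(\varphi)g_j(\varphi')}\le\tfrac12\big(g_j(\varphi)+g_j(\varphi')\big)-c(\cos^2\varphi-\cos^2\varphi')^2 .
\]
For the other $j$ we omit the last term. The last square equals $\frac12\sin^2(\varphi-\varphi')$ plus a fixed combination of $\cos4\varphi$, $\cos4\varphi'$ and $\cos(2\varphi+2\varphi')$. At $(\varphi,\varphi')=(tX_j,t'X_j)$ these cosines have mean $O(D^{-5})$, and $\E g_j(tX_j)=1+O(n^{-2})$. Multiply over $j\ge2$ and use \eqref{eq:nonlattice}. The second bound is proved in the same way.
\end{proof}

\subsection*{A.4. Reduction to a sum over peaks}

Call the cell $m$ \emph{small} if $H_m/m<D^{-2}$, \emph{large} if $H_m/m>D^2$, and \emph{active} otherwise. All cells with $m>2^nD^2$ are small. By Lemma~\ref{lem:equi}(i),
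\begin{equation}\label{eq:huge}
\PP(\text{some cell is large})\le2\sum_{m\ge1}\PP(H>D^2m)=O(D^{-2}).
\end{equation}

The small cells are negligible because of cancellation. Write
\[
\frac{P_F(\theta+it)}\eta=\sum_\pm e^{\theta(\pm1-\kappa)(X_1-x_1)}\,e^{it(\pm1-\kappa)X_1}P_\pm(t).
\]
Here $|P_\pm(t)|\lesssim H_m$ on the cell $m$. Neither $P_\pm$ nor the set of small cells depends on $X_1$. The density of $X_1$ is at most $D$, and $1\pm\kappa$ is bounded away from zero. Apply Plancherel's theorem in the variable $X_1$ to truncated integrals, and then Fatou's lemma. This bounds the second moment of the contribution of the small cells to \eqref{eq:high} by
\[
n^{O(1)}D\ \E\Big[H^2\sum_{m>D^2H}m^{-2}\Big]\lesssim\frac{\E H}D,
\]
which tends to zero faster than every power of $1/n$.

For the active cells, note that $\sum1/m$ over $H/D^2\le m\le D^2H$ is $O(L)$. Hence, for every $\Phi\ge0$,
\begin{equation}\label{eq:sum}
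\E\sum_{m\text{ active}}\frac{\Phi(\boldsymbol\varphi_m)}m=O(L)\,\E\Phi(\boldsymbol\varphi).
\end{equation}
By \eqref{eq:approx} and \eqref{eq:sum}, we may replace the integrand of \eqref{eq:high} on each active cell by $e^{-i\Theta_m}p(\boldsymbol\varphi_m+h\mathbf x)/m$, with total error $o_\PP(1)$.

This already settles $F=\Psi$. In that case $\E|p(\boldsymbol\varphi)|=2\E|\sum_j\tan\vartheta_j|$, where the $\vartheta_j$ are independent with density $|\cos\vartheta|/4$ on $[0,2\pi)$. Each $\tan\vartheta_j$ has the symmetric density
\begin{equation}\label{eq:tan}
\tfrac12(1+y^2)^{-3/2}.
\end{equation}
Truncation at $\sqrt n$ gives $\E|p|=O(\sqrt{n\ln n})$. By \eqref{eq:sum}, $(\Psi-\Psi^T)/\eta=O_\PP(L\sqrt{n\ln n})$, which proves the last assertion of Theorem~\ref{thm:central}.

From now on $F$ is $C$ or $\psi_1$, so that $|p|\le\pi g$. We exclude the trivial case $F=C$ in regime (I). Put $\delta:=n^{-1/4}$. By \eqref{eq:sum}, deleting the last interval of length $\delta$ from each active cell costs $O(L\delta)$ in $L^1$. We have shown that
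\begin{equation}\label{eq:peaks}
\frac{F-F^T}\eta=\sum_{m\ge m_0}\zeta_m+o_\PP(1),\qquad\zeta_m:=\frac{V(\boldsymbol\varphi_m,\Theta_m)}m\,\one\{m\text{ active}\},
\end{equation}
where
\[
V(\boldsymbol\varphi,\Theta):=\frac1\pi\im\Big(e^{-i\Theta}\int_0^{1-\delta}p(\boldsymbol\varphi+h\mathbf x)\,dh\Big),\qquad|V|\le H .
\]

\subsection*{A.5. The shape of a peak}

Let $\mathbb K$ be the following closed subgroup of $\mathbb R/2\pi\mathbb Z$: the trivial group in regime (I), the whole circle in (II), and the closure of the group generated by $2\pi\kappa$ in (III). Let $\Theta_\infty$ be uniform on $\mathbb K$ and independent of $\boldsymbol\varphi$. Let $\PP^*$ be their joint law reweighted by $H/\E H$, and put $Z:=V(\boldsymbol\varphi,\Theta_\infty)/H\in[-1,1]$. Write $\gamma$ for the Cauchy scale claimed for $F$ in the regime at hand.

\begin{lemma}\label{lem:shape}
\textup{(i)} $\PP^*(\ln H\in J)=O(|J|/\sqrt n)$ for every interval $J$ with $|J|\ge\ln n$.

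\textup{(ii)} Every subsequential limit law of $Z$ under $\PP^*$ is symmetric, and $\frac\pi2\E^*|Z|\to\gamma$.
\end{lemma}

\begin{proof}
(i) In $\E[H;\ln H\in J]$, write the first $H$ as an integral over $h$. The part where $g(\boldsymbol\varphi+h\mathbf x)<H/n$ contributes $O(1/n)$. On the rest, $\ln g(\boldsymbol\varphi+h\mathbf x)=\ln H+O(\ln n)$ by \eqref{eq:sup}. So it suffices to bound $\E[g;\ln g\in J']$ for an interval $J'$ of length $O(|J|)$.

After reweighting by $g$, the variable $\ln g$ is still a sum of independent terms. For $x_j<1$, the events $\cos^2\varphi_j\le\frac13$ and $\cos^2\varphi_j\ge\frac23$ each have probability at least $c$, and the values of the $j$-th term on them differ by at least $c$. The Kolmogorov--Rogozin inequality applies.

(ii) Define $g_0$ and $H_0$ like $g$ and $H$, but without the terms $n^{-2}$. Then $H_0\le H$ and $\E(H-H_0)=O(1/n)$. So we may replace $H$ by $H_0$ both in $\PP^*$ and in $Z$.

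Give $(\boldsymbol\varphi,h_0)$, with $h_0\in[0,1]$, the density $g_0(\boldsymbol\varphi+h_0\mathbf x)$ relative to the uniform law. The marginal of $\boldsymbol\varphi$ is then the required one, and $h_0$ is uniform. Given $h_0$, the variables $\vartheta_j:=\varphi_j+h_0x_j$ are independent, each on an interval of length $2\pi$. The variable $\vartheta_1$ is uniform, and $\vartheta_j$ has density $|f_j|/2\pi$ for $j\ge2$. With $\tau_j:=\tanh(u_j+i\vartheta_j)$, put
\[
\Pi(h):=e^{-i\kappa h\sum x_j}\prod_{j\ge2}(\cos hx_j+i\tau_j\sin hx_j),\qquad\Xi:=\sum_{j\ge2}\arg f_j(\vartheta_j)-\kappa\sum_j\vartheta_j .
\]
Then
\[
p(\boldsymbol\vartheta+h\mathbf x)=g_0(\boldsymbol\vartheta)e^{i\Xi}\mu(\vartheta_1+hx_1)\Pi(h),\qquad g_0(\boldsymbol\vartheta+h\mathbf x)=g_0(\boldsymbol\vartheta)|\Pi(h)| .
\]

Let $d:=n^{-1/2}\ln n$. By Lemma~\ref{lem:equi}(iii), for $d\le|h|\le1$,
\[
\E^*\sqrt{g(\boldsymbol\vartheta+h\mathbf x)/g_0(\boldsymbol\vartheta)}=O(e^{-c\ln^2n}).
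\]
Markov's inequality on a net of $n^{O(1)}$ points shows that w.h.p.\ $|\Pi(h)|\le1/n$ for all such $h$. W.h.p.\ also $d\le h_0\le1-\delta-d$. Moreover, $\mu$ is $\pi$-Lipschitz and $x_1d\to0$. We show below that $n\int_{-d}^d|\Pi|\to\infty$ in probability. Consequently
\begin{equation}\label{eq:Z}
Z=\frac1\pi\im\big(e^{i(\Xi-\Theta_\infty)}\mu(\vartheta_1)\,Q\big)+o_\PP(1),\qquad Q:=\frac{\int_{-d}^d\Pi(h)\,dh}{\int_{-d}^d|\Pi(h)|\,dh}.
\end{equation}
Note that $\E^*|\mu(\vartheta_1)|$ equals $1$ for $F=C$ and $2$ for $F=\psi_1$.

\emph{Regimes \textup{(I)} and \textup{(II)}.} Sums here run over $j\ge2$. The $j$-th factor of $\Pi(h)$ is $\cos(hx_j)(1-v_j)$, where $v_j:=\tan\vartheta_j\tan hx_j$. Put $y_j:=x_j\tan\vartheta_j$ and $h_n:=(n\ln n)^{-1/2}$. By \eqref{eq:tan}, $\max|y_j|=O_\PP(\sqrt n)$. Truncating at $\sqrt n\ln n$ and using the inequalities of Markov and Chebyshev, we obtain
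\begin{gather*}
\sum y_j=O_\PP(h_n^{-1}),\qquad\sum y_j^2=O_\PP(h_n^{-2}),\qquad\sum x_j^2|y_j|=O_\PP(n),\\
\sum y_j^2\,\one\{|y_j|>1/(4d)\}=O_\PP(n\ln\ln n),\\
\sum y_j^2\,\one\{|y_j|\le n^{1/4}\}\ge cn\ln n\quad\text{w.h.p.}
\end{gather*}
For $|h|\le d$ we have $|hy_j|\le|v_j|\le2|hy_j|$ and $\sum v_j=h\sum y_j+O_\PP(nd^3)$. Now $\ln|1-v|\le-v-v^2/4$ for $|v|\le\frac12$, and $\ln|1-v|\le-v+4v^2$ for $|v|>\frac12$. Hence, uniformly in $|h|\le d$,
\[
\ln|\Pi(h)|\le O_\PP(1)\,|h/h_n|-c\,(h/h_n)^2+o_\PP(1).
\]
For fixed $K$ and $|h|\le Kh_n$, w.h.p.\ all $|v_j|\le\frac12$. All factors of the product are then positive, and $\ln(1-v)\ge-v-v^2$ gives $\ln|\Pi(h)|\ge-O_\PP(1)$. In this range we also have $\kappa hn\to0$.

Thus $\int_{-d}^d|\Pi|$ has order $h_n$ in probability, its mass is tight on the scale $h_n$, and $\arg\Pi\to0$ on that scale. So $Q\to1$ in probability.

In regime (I), $e^{i\Xi}=\pm1$ is independent of $\vartheta_1$, and $\mu(\vartheta_1)=i\pi\sin\vartheta_1$. Hence $Z=\pm\sin\vartheta_1+o_\PP(1)$ and $\frac\pi2\E^*|Z|\to1$. In regime (II), $\Theta_\infty$ is uniform on the circle and independent of the rest. So the main term of \eqref{eq:Z} is symmetric, and $\frac\pi2\E^*|Z|\to\E^*|\mu|/\pi$.

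\emph{Regime \textup{(III)}.} Now $x_j|\tau_j|\le x_j+1/\theta$. Taylor expansion gives, uniformly in $|h|\le d$,
\[
\Pi(h)=\exp\big(ihB-\tfrac12h^2G+O(nd^3)\big),
\]
where $B:=\sum_{j\ge2}x_j\tau_j-\kappa\sum_jx_j$ and $G:=\sum_{j\ge2}x_j^2(1-\tau_j^2)$. By Proposition~\ref{prop:A} and Chebyshev's inequality, $G/n\to\bar b$ in probability. By \eqref{eq:saddle}, $\E^*B=O(L)$. So $B_n:=B/\sqrt n$ is tight, and Lyapunov's theorem gives $\re B_n\Longrightarrow N(0,\bar a-\bar b)$. Evaluating the Gaussian integrals, we find that $\int_{-d}^d|\Pi|$ has order $n^{-1/2}$ in probability, and that
\[
Q=\exp\Big(-\frac{B_n^2+(\im B_n)^2}{2\bar b}\Big)+o_\PP(1),\qquad|Q|=\exp\Big(-\frac{(\re B_n)^2}{2\bar b}\Big)+o_\PP(1).
\]
Therefore $\E^*|Q|\to\sqrt{\bar b/\bar a}$.

Fix an integer $r\ne0$ and $w\in\mathbb C$. Given $h_0$, the expectation of $\exp(ir\Xi+i\re(wB_n))$ factors over $j$. The function $\arg f_j(\vartheta)-\kappa\vartheta$ has the non-constant derivative $\re\tanh(u_j+i\vartheta)-\kappa$. By compactness, each factor with $j\ge2$ and $x_j\in[\frac12,1]$ has modulus at most $1-c+O(n^{-1/2})$. So the expectation tends to zero, and the same holds given $\vartheta_1$ and $\Theta_\infty$.

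Hence, along subsequences, $\Xi$ becomes uniform modulo $2\pi$ and independent of $(B_n,\mu(\vartheta_1),\Theta_\infty)$. Also $B_n$ is independent of $\mu(\vartheta_1)$. By \eqref{eq:Z}, the limit laws of $Z$ are symmetric, and $\frac\pi2\E^*|Z|\to\gamma_q\,\E^*|\mu|$.
\end{proof}

\subsection*{A.6. The limit law}

\emph{Blocks.} Put $e_m:=\E[H/m;\ D^{-2}\le H/m\le D^2]$, so that $\E|\zeta_m|\le2e_m$ and $\sum e_m=O(L)$. Divide the cells into segments $m_0D^{11r}\le m<m_0D^{11(r+1)}$, $r\ge0$. Delete the segments with $r$ in one residue class modulo $\lceil n^{1/4}\rceil$. We choose the class so that the deleted $e_m$ sum to $O(Ln^{-1/4})$. The deletion then changes \eqref{eq:peaks} by $o_\PP(1)$.

The remaining cells $m\le2^nD^2$ form consecutive runs $I_1,I_2,\dots$, which we call \emph{blocks}. Within a block, $\ln m$ varies by $O(Ln^{1/4})$. By Lemma~\ref{lem:shape}(i), the sums $e(I_\nu):=\sum_{m\in I_\nu}e_m$ satisfy
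\begin{equation}\label{eq:blocks}
\max_\nu e(I_\nu)=O(L^2n^{-1/4}),\qquad\sum_\nu e(I_\nu)^2=O(L^3n^{-1/4}).
\end{equation}

\emph{Two peaks in one block.} We claim that
\begin{equation}\label{eq:pairs}
\sum_\nu\ \sum_{m,l\in I_\nu,\ m\ne l}\E|\zeta_m\zeta_l|\to0 .
\end{equation}
For a non-resonant pair, Lemma~\ref{lem:equi}(ii) gives $\E|\zeta_m\zeta_l|\le2e_me_l$, and \eqref{eq:blocks} applies.

For a resonant pair we use $|\zeta_m\zeta_l|\le D^2\sqrt{|\zeta_m\zeta_l|}$. The quantity $\sqrt{m|\zeta_m|}$ is at most a constant times the sum of $\sqrt{g(t\mathbf X)}$ over a net of $n^{O(1)}$ points $t\in[m,m+1-\delta]$. Net points in different cells are at least $\delta$ apart. Lemma~\ref{lem:equi}(iii) therefore gives
\[
\E|\zeta_m\zeta_l|\lesssim D^2e^{-c\sqrt n}\,(1/m+1/l).
\]
Each cell has at most $D^{O(1)}$ resonant partners, and $\sum_{m\le2^nD^2}1/m=O(n)$. This proves \eqref{eq:pairs}.

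\emph{One peak.} Fix $\lambda\in\mathbb R$. Let $\mathcal G_\nu:=\mathcal F_{\max I_\nu}$, and let $\mathcal G_0$ be trivial. We claim that, uniformly in the conditioning,
\begin{equation}\label{eq:one}
\sum_\nu\sum_{m\in I_\nu}\E[e^{i\lambda\zeta_m}-1\mid\mathcal G_{\nu-1}]\to-\gamma|\lambda| .
\end{equation}
The deleted segments make Lemma~\ref{lem:equi}(i) applicable. Up to an error $O(ne_m/D)$, the $m$-th term equals
\[
\E\big[e^{i\lambda V(\boldsymbol\varphi,\Theta)/m}-1;\ D^{-2}\le H/m\le D^2\big],
\]
where $\Theta$ is independent of $\boldsymbol\varphi$. For an integer $r$, we have $\E e^{ir\Theta}=1$ if $r\kappa\in\mathbb Z$, and otherwise
\begin{equation}\label{eq:Theta}
|\E e^{ir\Theta}|\le\frac1{D|\sin\pi r\kappa|}.
\end{equation}
So $\Theta$ converges in law to $\Theta_\infty$, uniformly in $m$ and in the conditioning. Fix $\varepsilon\in(0,1)$ and split according to the value of $H/m$.

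The range $H/m>1/\varepsilon$ contributes at most $2\sum_m\PP(H>m/\varepsilon)=O(\varepsilon)$.

In the range $H/m<\varepsilon$, expand the exponential to first order. The remainders total at most $\lambda^2\E[H^2\sum_{m>H/\varepsilon}m^{-2}]=O(\varepsilon)$. In regime (I) the linear terms vanish, since $\varphi_1\mapsto\varphi_1+\pi$ preserves $H$ and changes the sign of $V$. In the other regimes they total $O(L\sqrt n/D)$, by \eqref{eq:Theta} with $r=1$.

In the range $\varepsilon\le H/m\le1/\varepsilon$, the integrand is bounded by $|\lambda|H/m$ and is Lipschitz in $\Theta$ with that constant. These bounds sum over $m$ to $O_\varepsilon(H)$. At a cost $o(1)$ we may therefore replace $\Theta$ by $\Theta_\infty$, and we may restore the deleted segments. We may also add the terms $1\le m<m_0$, because Lemma~\ref{lem:shape}(i) gives
\begin{equation}\label{eq:Hsmall}
\E[H;\ H\le m_0/\varepsilon]\le1/n+O(L/\sqrt n).
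\end{equation}
Comparing the sum with an integral and substituting $y=H/m$, we get
\[
\sum_{\varepsilon H\le m\le H/\varepsilon}\big(e^{i\lambda ZH/m}-1\big)=H\int_\varepsilon^{1/\varepsilon}\big(e^{i\lambda Zy}-1\big)\frac{dy}{y^2}+O_\varepsilon(\min(1,H)).
\]
The error has mean $o(1)$ by \eqref{eq:Hsmall}. Hence the left side of \eqref{eq:one} equals
\[
\E^*\int_\varepsilon^{1/\varepsilon}\big(e^{i\lambda Zy}-1\big)\frac{dy}{y^2}+O(\varepsilon)+o(1).
\]
By Lemma~\ref{lem:shape}(ii), the imaginary part of this expectation tends to zero. Its real part is $-\frac\pi2|\lambda|\,\E^*|Z|+O(\varepsilon)=-\gamma|\lambda|+O(\varepsilon)+o(1)$. Letting $\varepsilon\to0$ proves \eqref{eq:one}.

\emph{Conclusion.} Put $\Sigma_\nu:=\sum_{m\in I_\nu}\zeta_m$ and $\chi_\nu:=\E[e^{i\lambda\Sigma_\nu}\mid\mathcal G_{\nu-1}]$. Telescoping gives
\[
\Big|e^{i\lambda\Sigma_\nu}-1-\sum_{m\in I_\nu}\big(e^{i\lambda\zeta_m}-1\big)\Big|\le\lambda^2\sum_{m,l\in I_\nu,\ m<l}|\zeta_m\zeta_l| .
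\]
By \eqref{eq:pairs} and \eqref{eq:one}, $\sum_\nu(\chi_\nu-1)\to-\gamma|\lambda|$ in probability. Also $|\chi_\nu-1|\le2|\lambda|e(I_\nu)$, so \eqref{eq:blocks} yields $\prod_\nu\chi_\nu\to e^{-\gamma|\lambda|}$ in probability.

We finish with the standard conditioning argument \citep[cf.][]{Jak}. The variable $\Sigma_\nu$ is $\mathcal G_\nu$-measurable. The product $M_\nu:=\chi_1\cdots\chi_\nu$, with $M_0:=1$, is $\mathcal G_{\nu-1}$-measurable, and $|M_\nu|$ is non-increasing. So the last index $\nu^*$ with $|M_{\nu^*}|\ge\frac12e^{-\gamma|\lambda|}$ is a stopping time, and successive conditioning gives
\[
\E\big[e^{i\lambda(\Sigma_1+\dots+\Sigma_{\nu^*})}/M_{\nu^*}\big]=1 .
\]
The integrand is bounded, w.h.p.\ $\nu^*$ is the index of the last block, and $M_{\nu^*}\to e^{-\gamma|\lambda|}$ in probability. Hence $\E\exp(i\lambda\sum_\nu\Sigma_\nu)\to e^{-\gamma|\lambda|}$. By \eqref{eq:peaks}, $(F-F^T)/\eta\Longrightarrow\Cau(\gamma)$, which proves Theorems~\ref{thm:central}, \ref{thm:fixed} and~\ref{thm:coleman}.\ \rule{0.5em}{0.5em}

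\begin{thebibliography}{99}

\bibitem[Bachrach et al.(2010)]{Bac}
Bachrach, Y., Markakis, E., Resnick, E., Procaccia, A.D., Rosenschein, J.S., Saberi, A., 2010. Approximating power indices: theoretical and empirical analysis. Auton. Agents Multi-Agent Syst. 20, 105--122.

\bibitem[Banzhaf(1965)]{Ban}
Banzhaf, J.F., 1965. Weighted voting doesn't work: a mathematical analysis. Rutgers Law Rev. 19, 317--343.

\bibitem[Bauke et al.(2004)]{BFM}
Bauke, H., Franz, S., Mertens, S., 2004. Number partitioning as a random energy model. J. Stat. Mech., P04003.

\bibitem[Bobkov(2020)]{Bob}
Bobkov, S.G., 2020. Edgeworth corrections in randomized central limit theorems. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2256. Springer.

\bibitem[Boratyn et al.(2020)]{BKSSZ}
Boratyn, D., Kirsch, W., S\l omczy\'nski, W., Stolicki, D., \.Zyczkowski, K., 2020. Average weights and power in weighted voting games. Math. Soc. Sci. 108, 90--99. arXiv:1905.04261.

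\bibitem[Borgs et al.(2009)]{BCMN}
Borgs, C., Chayes, J., Mertens, S., Nair, C., 2009. Proof of the local REM conjecture for number partitioning. I: Constant energy scales. Random Struct. Algorithms 34, 217--240.

\bibitem[Borgs et al.(2001)]{BCP}
Borgs, C., Chayes, J., Pittel, B., 2001. Phase transition and finite-size scaling for the integer partitioning problem. Random Struct. Algorithms 19, 247--288.

\bibitem[Coleman(1971)]{Col}
Coleman, J.S., 1971. Control of collectivities and the power of a collectivity to act. In: Lieberman, B. (Ed.), Social Choice. Gordon and Breach.

\bibitem[Dolgopyat and Fayad(2020)]{DF}
Dolgopyat, D., Fayad, B., 2020. Deviations of ergodic sums for toral translations II. Boxes. Publ. Math. IH\'ES 132, 293--352. arXiv:1211.4323.

\bibitem[Drmota and Tichy(1997)]{DT}
Drmota, M., Tichy, R.F., 1997. Sequences, Discrepancies and Applications. Lecture Notes in Math. 1651. Springer.

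\bibitem[Filmus et al.(2016)]{FOS}
Filmus, Y., Oren, J., Soundararajan, K., 2016. Shapley values in weighted voting games with random weights. arXiv:1601.06223.

\bibitem[Gil-Pelaez(1951)]{GP}
Gil-Pelaez, J., 1951. Note on the inversion theorem. Biometrika 38, 481--482.

\bibitem[Gopalan et al.(2011)]{Gop}
Gopalan, P., Klivans, A., Meka, R., \v Stefankovi\v c, D., Vempala, S., Vigoda, E., 2011. An FPTAS for \#Knapsack and related counting problems. In: Proc. 52nd FOCS, 817--826.

\bibitem[Grimmett(2019)]{Gri}
Grimmett, G.R., 2019. On influence and compromise in two-tier voting systems. Math. Soc. Sci. 100, 35--45. arXiv:1804.01571.

\bibitem[Jakubowski(1986)]{Jak}
Jakubowski, A., 1986. Principle of conditioning in limit theorems for sums of random variables. Ann. Probab. 14, 902--915.

\bibitem[Jelnov and Tauman(2014)]{JT}
Jelnov, A., Tauman, Y., 2014. Voting power and proportional representation of voters. Int. J. Game Theory 43, 747--766.

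\bibitem[Kesten(1960)]{Kes}
Kesten, H., 1960. Uniform distribution mod 1. Ann. of Math. 71, 445--471.

\bibitem[Klartag and Sodin(2012)]{KS}
Klartag, B., Sodin, S., 2012. Variations on the Berry--Esseen theorem. Theory Probab. Appl. 56, 403--419. arXiv:1002.3970.

\bibitem[Klinz and Woeginger(2005)]{KW}
Klinz, B., Woeginger, G.J., 2005. Faster algorithms for computing power indices in weighted voting games. Math. Soc. Sci. 49, 111--116.

\bibitem[Kurz(2018)]{Kur}
Kurz, S., 2018. A note on limit results for the Penrose--Banzhaf index. arXiv:1808.03197.

\bibitem[Leech(2003)]{Lee}
Leech, D., 2003. Computing power indices for large voting games. Manage. Sci. 49, 831--837.

\bibitem[Lindner and Machover(2004)]{LM}
Lindner, I., Machover, M., 2004. L.S. Penrose's limit theorem: proof of some special cases. Math. Soc. Sci. 47, 37--49.

\bibitem[Owen(1975)]{Owe}
Owen, G., 1975. Multilinear extensions and the Banzhaf value. Naval Res. Logist. Quart. 22, 741--750.

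\bibitem[Penrose(1946)]{Pen}
Penrose, L.S., 1946. The elementary statistics of majority voting. J. R. Stat. Soc. 109, 53--57.

\bibitem[Petrov(1995)]{Pet}
Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford University Press.

\bibitem[Prasad and Kelly(1990)]{PK}
Prasad, K., Kelly, J.S., 1990. NP-completeness of some problems concerning voting games. Int. J. Game Theory 19, 1--9.

\bibitem[S\l omczy\'nski and \.Zyczkowski(2007)]{SZ}
S\l omczy\'nski, W., \.Zyczkowski, K., 2007. From a toy model to the double square root voting system. Homo Oeconomicus 24, 381--399. arXiv:physics/0701338.

\end{thebibliography}
\end{document}
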